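\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\GLERP}{GLERP}
\DeclareMathOperator{\GIDER}{GIDER}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}

\title{Geodesic Neville Interpolation on the Grassmann Manifold:\\
The Exponent $\log4/\log3$ and the Worst-Case Loss of Spectral Accuracy}
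\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies how the accuracy of geodesic Neville interpolation, $\GIDER_n$, depends on the degree $n$. The data are equally spaced samples of a curve on $\Gr(r,m)$. Errors are measured in the worst case over curves whose projectors are analytic and bounded in a fixed complex neighborhood, which may be arbitrarily large. Put $\kappa=\log4/\log3$. For every Grassmannian with $m\ge3$, we prove that the best constant in the error estimate $\cC_nh^{n+1}$ is $n^{(\kappa+o(1))n}$. For tangent-space and projection-matrix interpolation it is at most $(Cn)^{n+1}$. When the nodes fill a fixed interval and $n$ is large, the largest principal angle error of $\GIDER_n$ on the middle half is at most $\exp(-cn^{1/\kappa})$, uniformly in $r$ and $m$. This rate is sharp, up to a factor $\log^2n$ in the exponent, if $r,m-r\ge n^4$. On each fixed Grassmannian with $r,m-r\ge3$, the worst-case error is at least $\exp(-n^{0.99})$, so no geometric rate holds. The cause is a cascade of cubic interactions produced by curvature.
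\end{abstract}

\section{Introduction}

The main reason to raise the degree of a polynomial interpolant is spectral accuracy. If a function is analytic in a large enough neighborhood of an interval, the error decreases geometrically with the degree, even at equally spaced nodes. This matters most when samples are expensive, as in reduced-order modeling, where each sample is a subspace obtained from a full simulation.

Subspaces are points of the Grassmann manifold $\Gr(r,m)$. One way to interpolate them is to work in a tangent space \cite{AF} or another chart \cite{Niu}. A second is to interpolate the orthogonal projectors. A third, introduced on $\Gr(r,m)$ by Mosquera, El Hamidi, Hamdouni and Falaize \cite{Mos}, runs Neville's algorithm with geodesics in place of lines. Leung \cite{L1} calls this scheme $\GIDER_n$, gives an error estimate of order $h^{n+1}$ for each fixed $n$, and finds for $n\le4$ that its errors almost coincide with those of tangent-space interpolation. Fixed-degree estimates are also available for a related spherical scheme \cite{L2,L3} and for interpolation by Riemannian means \cite{GHS}. These results do not track the growth of the constants with $n$. Moreover, the condition in \cite{L1} that keeps the recursion away from the cut locus requires $h$ to be roughly as small as $(2n+1)^{-n}$. It has thus remained unclear whether the geodesic construction inherits the high-degree behavior of its Euclidean model. We show that it does not, and that the difference is governed by
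\[
 \kappa=\frac{\log4}{\log3}=1.2618\ldots
\]

The first contribution is a pair of upper bounds for analytic curves at equally spaced nodes (Theorem~\ref{thm:upper}). The error is at most $(Cn^\kappa h)^{n+1}$, and the cut locus is avoided when $h\le cn^{-\kappa}$. For $h=1/n$, the error in the interior of the interval is at most $\exp(-cn^{1/\kappa})$.

The second contribution is that $\kappa$ is the true exponent of the error constant on every Grassmannian with $m\ge3$ (Theorem~\ref{thm:constant}). The mechanism is as follows. After $k$ Neville steps, a Taylor coefficient of degree $\nu$ has been multiplied by about $\binom\nu k$. Curvature combines three such terms into one of degree $3\nu$. At $k=\nu/3$, the new term acts like a Taylor coefficient enlarged by
\[
 \binom{\nu}{\nu/3}^3\Big/\binom{3\nu}{\nu/3}\approx(4/3)^{3\nu}.
\]
Each tripling of the degree therefore shrinks the effective radius of analyticity by the factor $3/4$.

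The third contribution is the failure of spectral accuracy on a fixed interval (Theorem~\ref{thm:lower}). The dimension-free rate is exactly $\exp(-n^{1/\kappa+o(1)})$, with the lower bound attained once $r,m-r\ge n^4$. On a fixed Grassmannian with $r,m-r\ge3$ we obtain the weaker lower bound $\exp(-n^{0.99})$, which still excludes every geometric rate. All lower bounds are worst-case statements, and the extremal curve depends on $n$. They hold however large the domain of analyticity is, so they are not instances of the Runge phenomenon.

Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:entropy} proves the inequality that determines $\kappa$. Section~\ref{sec:upper} contains the upper bounds. Sections~\ref{sec:cascade} and~\ref{sec:lower} contain the lower bounds. Section~\ref{sec:comparison} compares the three methods, and Section~\ref{sec:conclusion} lists what remains open.

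\section{Background}\label{sec:background}

This section recalls the scheme, defines the two quantities to be estimated, and writes the recursion in normal coordinates. All matrix norms are spectral norms.

\subsection{Geometry of the Grassmann Manifold}

Let $1\le r<m$. A subspace with orthogonal projector $P$ is determined by its reflection $S=2P-I$. We measure errors by the largest principal angle $d$. This is a metric \cite{QZL}, and the geodesic distance satisfies $d\le d_{\Gr}\le\sqrt r\,d$.

Write $\cY_\lambda=\GLERP(\cY_0,\cY_1;\lambda)=\Exp_{\cY_0}(\lambda\Log_{\cY_0}\cY_1)$ for $\lambda\in\bR$. The product $S_1S_0$ rotates each principal plane by twice its principal angle. Hence, if $d(\cY_0,\cY_1)<\pi/2$, the reflection of $\cY_\lambda$ is
\begin{equation}\label{eq:reflection}
 (S_1S_0)^\lambda S_0,
\end{equation}
with the principal power. At the cut locus, $d(\cY_0,\cY_1)=\pi/2$, any minimizing geodesic may be used. Our upper bounds hold for every choice, and our lower bounds use data for which no choice arises. In all cases
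\begin{equation}\label{eq:speed}
 d(\cY_0,\cY_\lambda)\le|\lambda|\,d(\cY_0,\cY_1),\qquad
 d(\cY_1,\cY_\lambda)\le|1-\lambda|\,d(\cY_0,\cY_1).
\end{equation}
If $r'\le r$ and $m'-r'\le m-r$, adding fixed directions embeds $\Gr(r',m')$ in $\Gr(r,m)$. This preserves $d$ and $\GLERP$, as does taking orthogonal complements. In particular, every $\Gr(r,m)$ with $m\ge3$ contains a copy of $\Gr(1,3)$.

\subsection{The Recursion and Its Worst-Case Errors}

Given a curve $\gamma$, nodes $t_j=t_0+jh$ and a target $t$, set
\[
 \cI_j^0=\gamma(t_j),\qquad
 \cI_j^k=\GLERP\Bigl(\cI_j^{k-1},\cI_{j+1}^{k-1};\frac{t-t_j}{kh}\Bigr),\qquad
 \GIDER_n(t)=\cI_0^n.
\]
We call the $\cI_j^k$ the \emph{entries} of the tableau. \emph{Row $k$} consists of the entries built from $k$ nodes. The \emph{gap} of a step is the distance between its two arguments.

\begin{assump}[Analytic curves]\label{ass}
Fix any $R>0$. The curve $\gamma:[0,1]\to\Gr(r,m)$ belongs to the class $\cA$ of curves whose projector extends holomorphically to $\{z:\operatorname{dist}(z,[0,1])<R\}$ with $\norm{P(z)}\le2$.
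\end{assump}

Every real-analytic curve satisfies this assumption for some $R$. Throughout, the positive constants $c,C$ and the meaning of ``large'' depend only on $R$.

\begin{definition}[Worst-case errors]
Let $\cC_n$ be the least constant such that
\[
 d\bigl(\gamma(t),\GIDER_n(t)\bigr)\le\cC_nh^{n+1}
\]
for all $\gamma\in\cA$, all equally spaced stencils in $[0,1]$ and all $t\in[t_0,t_n]$. Let $\cE_n$ be the supremum of the left side over $\gamma\in\cA$ and $t\in[1/4,3/4]$ for the nodes $t_j=j/n$.
\end{definition}

We use two classical facts. First, a polynomial of degree $\nu$ that is bounded by $1$ on $[0,1]$ is bounded by $C^\nu$ on the unit disc (Bernstein's inequality). Second, let $F=\sum F_\nu z^\nu$ be holomorphic and bounded by $1$ in the unit disc, and let $I\subset(-1,1)$ be a compact interval of positive length. The two-constants theorem \cite{Ran} and Cauchy's estimate on $|z|=1/2$ give
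\begin{equation}\label{eq:two}
 \norm{F_\nu}\le2^\nu\bigl(\sup\nolimits_I\norm F\bigr)^{c_I},
\end{equation}
where $c_I>0$ depends only on $I$.

\subsection{Normal Coordinates}

At a subspace $\cO$ with reflection $S$, identify tangent vectors with the skew-symmetric matrices $u$ that anticommute with $S$. Then $\Exp_\cO u$ has reflection $e^{2u}S$, and $d(\cO,\Exp_\cO u)=\norm u$ for $\norm u\le\pi/2$. The next lemma is a version, uniform in $\lambda$ and in the dimension, of an expansion given for the sphere in \cite{L3}.

\begin{lemma}[One geodesic step]\label{lem:step}
Put $\delta=v-u$ and $w=\lambda\delta$. If $u,\delta,w$ are small, the coordinate of $\GLERP(\Exp_\cO u,\Exp_\cO v;\lambda)$ is $u+w+\cN(u,\delta,w)$. Here $\cN$ is a universal series in three noncommuting variables with no terms of degree below three, and the absolute values of its coefficients of degree $j$ sum to at most $C^j$. The correction $\cN$ vanishes if $u$ and $v$ commute. On $\Gr(1,3)$, with tangent plane $\bR^2$, the cubic part of $\cN(u,0,w)$ is
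\begin{equation}\label{eq:cubic}
 -\tfrac13\bigl(\langle w,w\rangle u-\langle u,w\rangle w\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:reflection}, the coordinate is $\frac12\log(e^{2Y}e^{2u})$, where $Y=\frac\lambda2\log(e^{2(u+\delta)}e^{-2u})$. This equals $u+w$ in the commuting case. Every word of the inner logarithm contains $\delta$, so multiplication by $\lambda$ amounts to replacing its first $\delta$ by $w$. Composition then gives an absolutely convergent series in $u,\delta,w$. By the Baker--Campbell--Hausdorff formula,
\[
 Y=w+[u,w]+\tfrac23[u,[u,w]]+\cdots,
\]
where the omitted cubic terms contain $\delta$, and
\[
 \tfrac12\log(e^{2Y}e^{2u})=u+Y+[Y,u]+\tfrac13[Y,[Y,u]]+\tfrac13[u,[u,Y]]+\cdots.
\]
The quadratic terms cancel. At $\delta=0$ the cubic terms sum to $\frac13[w,[w,u]]$, which is \eqref{eq:cubic} on $\Gr(1,3)$.
\end{proof}

Take $\cO=\gamma(t)$ and $f(s)=\Log_\cO\gamma(t+s)=\frac12\log(S(t+s)S(t))$. Under Assumption~\ref{ass}, $f$ is holomorphic with $\norm{f(s)}\le C|s|$ for $|s|\le c$. Let $u_k(s,h)$ be the coordinate of the entry of row $k$ with first node $t+s$. With $\nabla u(s)=(u(s+h)-u(s))/h$, the recursion reads
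\begin{equation}\label{eq:rec}
 u_1=f,\qquad
 u_{k+1}=u_k-\frac sk\nabla u_k+\cN\Bigl(u_k,\,h\nabla u_k,\,-\frac sk\nabla u_k\Bigr).
\end{equation}
We use \eqref{eq:rec} to define $u_k$ for complex $s$ and $h$, including $h=0$.

\section{An Entropy Inequality}\label{sec:entropy}

Both the upper and the lower bounds rest on one inequality between binomial coefficients. Put
\[
 \alpha=\kappa-1=0.2618\ldots,\qquad \beta=3\alpha-\log2=0.092\ldots,
\]
and, for $x\ge1$,
\[
 \chi(x)=x\log x-(x-1)\log(x-1),\qquad
 \varphi(x)=\chi(x)+\alpha x\log x-(\alpha+\log2)x.
\]
The standard entropy bounds take the form
\begin{equation}\label{eq:binom}
 (\nu+1)^{-1}e^{k\chi(\nu/k)}\le\binom\nu k\le e^{k\chi(\nu/k)}.
\end{equation}
Call $(x_1,\ldots,x_j)$ \emph{balanced} if $j=3$ and $\max x_i<\frac32\min x_i$.

\begin{lemma}[Entropy inequality]\label{lem:entropy}
\textup{(a)} The function
\[
 \Theta(y)=\beta(1-3y)+(\alpha+y)\log y+(1-y)\log\frac{1-y}{1-y^\alpha},\qquad\Theta(1)=-2\beta,
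\]
is nonpositive on $(0,1]$ and at most $-c$ outside $[1/4,1/2]$.

\textup{(b)} For $j\ge3$ and $x_1,\ldots,x_j\ge1$, put $\Delta=\varphi(\sum x_i)-\sum\varphi(x_i)$. Then $\Delta\ge0$, and $\Delta=0$ at $(3,3,3)$. If the tuple is not balanced, then $\Delta\ge cj\min x_i$.
\end{lemma}

\begin{proof}
We have $\varphi'(x)=\log\frac{x^\kappa}{2(x-1)}$, and the strictly convex function $x^\kappa-2(x-1)$ vanishes at $3$ and $9$. Thus $\varphi$ increases on $[1,3]$ to $\varphi(3)=-\beta$, decreases on $[3,9]$ to $\varphi(9)=-3\beta$, and is increasing and convex on $[9,\infty)$. Let $\psi=\max(\varphi+\beta,0)$, extended by zero to $[0,1]$. Then $\psi$ is convex and vanishes on $[0,9]$. Moreover,
\begin{equation}\label{eq:psi}
 \varphi(X)+3\beta-\psi(X)=\min(\varphi(X)+3\beta,\,2\beta)\ge0\qquad(X\ge3),
\end{equation}
with equality only at $X=9$.

(a) For $y<1$, define $x>1$ by $x-1=y^\alpha(x-y)$, and put $X=x/y$. Substitution gives
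\[
 \Theta(y)=\varphi(x)+\beta-y\bigl(\varphi(X)+3\beta\bigr).
\]
If $X<3$, then $\varphi(x)+\beta\le\varphi(X)+\beta\le y(\varphi(X)+\beta)$, so $\Theta(y)<0$. If $X\ge3$, then
\[
 \varphi(x)+\beta\le\psi(x)\le y\psi(X)\le y(\varphi(X)+3\beta),
\]
and equality throughout forces $X=9$ and $x=3$. Hence $\Theta\le0$, with equality only at $y=1/3$. The claim follows because $\Theta$ is continuous and $\Theta(0+)=-\infty$.

(b) Let $X=\sum x_i$. Since $\sum\psi(x_i)\le\psi(X)$, identity \eqref{eq:psi} gives
\[
 \Delta\ge(j-3)\beta+\min(\varphi(X)+3\beta,2\beta)+\sum_i\max(-\varphi(x_i)-\beta,0)\ge0.
\]
If the middle expression is small, then $j=3$ and $X$ is near $9$. In that case all $x_i<8$, and so all $x_i$ are near $3$. Hence $\Delta\ge cj$ for unbalanced tuples, which suffices when $\min x_i$ is bounded. Finally, $\chi$ is increasing and $\chi(x)\le1+\log x$. If $x_1$ is the largest entry, this gives $\Delta\ge\sum_{i\ge2}(\alpha x_i\log2-1-\log x_i)$, which suffices when $\min x_i$ is large.
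\end{proof}

\section{Accuracy of $\GIDER_n$ for Analytic Curves}\label{sec:upper}

We first show that row $k$ is analytic on a disc of radius about $k^{-\alpha}$. This controls the entries whose nodes are near the target. A metric argument then controls longer stencils that surround the target.

\begin{prop}[Analyticity of the tableau]\label{prop:analytic}
Under Assumption~\ref{ass}, there is $c_0\in(0,1/2]$, depending only on $R$, such that $u_k$ is holomorphic with $\norm{u_k}\le1/10$ for $|s|\le c_0k^{-\alpha}$ and $|h|\le c_0k^{-\kappa}$. If $N^\kappa h\le c_0$, then every entry built from $k\le N$ nodes within distance $Nh$ of $t$ is computed without meeting the cut locus, and its distance from $\gamma(t)$ is
\begin{equation}\label{eq:local}
 \norm{u_k}\le(N^\kappa h/c_0)^k.
\end{equation}
\end{prop}

\begin{proof}
Small constants $\varepsilon,\eta,\rho$ will be chosen in that order. Put $\rho_k=\rho k^{-\alpha}$ and $\varepsilon_k=k|h|/\rho_k$. We prove by induction that, if $\varepsilon_k\le\varepsilon$, then
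\[
 \sup_{|s|\le\rho_k}\norm{u_k}\le M_k:=\eta k^{-3}\exp(-\beta k+4C_1\varepsilon_kk),
\]
where $C_1$ is the absolute constant in \eqref{eq:propagator} below. We take $\varepsilon\le\alpha/2$ and $4C_1\varepsilon\le\beta$, so that $M_k\le\eta$. By continuity we may assume $h\ne0$.

Let $Q_1=f$, and for $l\ge2$ let $Q_l$ be the nonlinear term in the formula \eqref{eq:rec} for $u_l$. Since $\rho_{l-1}-\rho_l\ge\alpha\rho_l/l$, Cauchy's estimate gives $\norm{\nabla u_{l-1}}\le ClM_{l-1}/\rho_l$ for $|s|\le\rho_l$. All three arguments of $\cN$ are therefore $O(M_l)$, and
\begin{equation}\label{eq:source}
 \sup_{|s|\le\rho_l}\norm{Q_l}\le CM_l^3\qquad(2\le l\le k).
\end{equation}
For small $\rho$ this also holds for $l=1$, and so does the case $k=1$ of the induction.

Put $\omega_l(s)=\prod_{i=0}^{l-1}(s+ih)$. By the interpolation property, both $u_l$ and its linear part in \eqref{eq:rec} vanish at the zeros of $\omega_l$. Hence $V_l=Q_l/\omega_l$ is holomorphic. The linear step $1-\frac sl\nabla$ maps $\omega_lV$ to $-\frac1l\omega_{l+1}\nabla V$, an identity also used in \cite{L3}. Iterating it gives, in terms of divided differences,
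\[
 u_k(s)=\sum_{l=1}^k(-1)^{k-l}\binom{k-1}{l-1}^{-1}\omega_k(s)\,V_l[s,s+h,\ldots,s+(k-l)h].
\]
Let $y=l/k<1$ and $|s|\le\rho_k$. Then $\rho_l-\rho_k\ge\alpha(1-y)\rho_k$ and $(k-l)|h|=(1-y)\varepsilon_k\rho_k$. By the contour formula for divided differences on $|z|=\rho_l$, and by \eqref{eq:binom}, the $l$th term is at most $\sup\norm{Q_l}$ times
\begin{equation}\label{eq:propagator}
 \binom{k-1}{l-1}^{-1}\frac{y^{\alpha k}\,e^{C_1\varepsilon_kk}}{(1-y^\alpha)^{k-l+1}}
 \le Ck^3\exp\bigl(k\Theta(y)-\beta k+3\beta l+C_1\varepsilon_kk\bigr).
\end{equation}
The right side also serves for $l=k$. Since $\varepsilon_ll\le y^2\varepsilon_kk$, we obtain from \eqref{eq:source}
\[
 \frac{\norm{u_k(s)}}{M_k}\le C\eta^2\sum_{l=1}^kk^6l^{-9}
 \exp\Bigl(k\bigl[\Theta(y)+C_1\varepsilon_k(12y^2-3)\bigr]\Bigr).
\]
By Lemma~\ref{lem:entropy}(a), the bracket is nonpositive for $y\in[1/4,1/2]$, where $k^6l^{-9}\le Ck^{-3}$. Elsewhere it is at most $-c$ if $\varepsilon$ is small. The sum is thus bounded independently of $k$, and a small $\eta$ closes the induction.

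Take $c_0=\varepsilon\rho$. Since $u_k$ is divisible by $\omega_k$, it vanishes to order $k$ at $(s,h)=(0,0)$. The Schwarz lemma along the complex line through $(s,h)$ gives \eqref{eq:local}.
\end{proof}

Suppose that $t$ is not a node, and write the nodes as $t+(j+\sigma)h$ with $j\in\mathbb Z$ and $0<\sigma<1$. Let $I(a,b)$ be the entry built from $j=-a,\ldots,b-1$. Then
\begin{equation}\label{eq:ab}
 I(a,b)=\GLERP\Bigl(I(a,b-1),\,I(a-1,b);\,\frac{a-\sigma}{a+b-1}\Bigr).
\end{equation}
The next proof follows the gaps by the triangle inequality, as is customary for geodesic subdivision schemes \cite{DS}.

\begin{lemma}[Stencils surrounding the target]\label{lem:interior}
Let $K=\lfloor(c_0/(eh))^{1/\kappa}\rfloor-2\ge3$. If $a,b\ge1$ and $a+b\ge K+2$, then
\[
 d\bigl(\gamma(t),I(a,b)\bigr)\le C(a+b)\exp\Bigl(-\frac{K\min(a,b)}{2(a+b)}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $D(a,b)$ be the gap in \eqref{eq:ab}. For $a,b\ge2$, compare both arguments with $I(a-1,b-1)$ by \eqref{eq:speed}. This gives
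\[
 D(a,b)\le\frac{(a-1)D(a-1,b)+(b-1)D(a,b-1)}{a+b-2}.
\]
The function $\Psi(a,b)=\bigl[\binom{a-1}K+\binom{b-1}K\bigr]\big/\binom{a+b-2}K$ satisfies this relation with equality for $a+b>K+2$, and equals $1$ when $a=1$ or $b=1$. For $a+b=K+2$, estimate \eqref{eq:local} bounds both $D(a,b)$ and $d(\gamma(t),I(a,b))$ by $e^{-K}$. By induction,
\[
 D(a,b)\le e^{-K}+2\Psi(a,b)\le5e^{-K\vartheta},\qquad\vartheta=\frac{\min(a,b)-1}{a+b-2}.
\]
Now decrease the larger of $a,b$ repeatedly until $a+b=K+2$. Along this path $\vartheta$ stays at least two thirds of its initial value, and each move displaces the entry by at most the gap. Summation proves the claim.
\end{proof}

\begin{thm}[Upper bounds]\label{thm:upper}
Under Assumption~\ref{ass}, for all $1\le r<m$ and $n\ge1$,
\[
 \cC_n\le(Cn^\kappa)^{n+1}.
\]
For the nodes $j/n$ and all $t\in[0,1]$,
\[
 d\bigl(\gamma(t),\GIDER_n(t)\bigr)\le Cn\exp\bigl(-c\,t(1-t)\,n^{1/\kappa}\bigr).
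\]
In particular, $\cE_n\le\exp(-cn^{1/\kappa})$ for large $n$.
\end{thm}

\begin{proof}
The first bound is \eqref{eq:local} with $k=N=n+1$ if $N^\kappa h\le c_0$, and follows from $d\le\pi/2$ otherwise. The second is Lemma~\ref{lem:interior} with $h=1/n$, because $\min(a,b)\ge nt(1-t)$. At a node the error is zero, and small $n$ are absorbed in $C$.
\end{proof}

\section{Sharpness of the Error Constant}\label{sec:cascade}

We now construct a curve on $\Gr(1,3)$ that realizes the equality case of Lemma~\ref{lem:entropy} at every scale. The difficulty is that the cubic term \eqref{eq:cubic} has no definite sign. We start from two monomials of moderately high degree. One family of interactions is then free of cancellation, and all others are negligible.

\begin{prop}[The cubic cascade]\label{prop:cascade}
Let $L$ be a large integer and $\log^4L\le p_0\le L$. There are integers $p\in[p_0,4p_0]$ and $\mu\in[L,2L]$, and a real polynomial $f(s)=(a_1s^p,a_2s^{p+1})$ with
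\begin{equation}\label{eq:small}
 |a_1|(R+2)^p+|a_2|(R+2)^{p+1}\le2^{-p},
\end{equation}
such that the coefficient of $s^\mu$ in $u_L(s,0)$ has norm at least $(c(L/p)^\alpha)^\mu$.
\end{prop}

\begin{proof}
Choose $g$ with $3^g\le L/p_0<3^{g+1}$, and put $p=\lceil L/3^g\rceil$. Define $\mu_0=p$ and $\mu_{i+1}=3\mu_i+1$. Then $\mu:=\mu_g=3^g(p+\frac12)-\frac12$ lies in $[L,2L]$.

\emph{Step 1: normalized coefficients.} At $h=0$, the linear step multiplies $s^\nu$ by $1-\nu/k$. Write
\[
 u_k(s,0)=(-1)^{k-1}\sum_{\nu\ge k}\binom{\nu-1}{k-1}\nu^{\alpha\nu}b_k(\nu)s^\nu.
\]
For $k<\nu\le\mu+1$, the recursion becomes
\begin{equation}\label{eq:b}
 b_{k+1}(\nu)-b_k(\nu)=\sum_{j\ge3}\ \sum_{\nu_1+\cdots+\nu_j=\nu}
 T_{k,\nu_1,\ldots,\nu_j}\bigl[b_k(\nu_1),\ldots,b_k(\nu_j)\bigr],
\end{equation}
where all $\nu_i\ge\max(k,p)$. By Lemma~\ref{lem:step} and \eqref{eq:binom}, the multilinear map $T$ has norm at most $L^{Cj}e^{-k\Delta}$, with $\Delta$ evaluated at $x_i=\nu_i/k$. By Lemma~\ref{lem:entropy}(b), the norm is at most $L^C$ for balanced tuples and at most $(L^Ce^{-cp})^j$ for all others.

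\emph{Step 2: the main terms.} Take $b_1(p)=A_0e_1$ and $b_1(p+1)=B_0e_2$ with $A_0=B_0>0$, and let the other $b_1(\nu)$ vanish. Put $b_k^{(0)}=b_1$. Define $b^{(i+1)}$ to start from zero, with increments given by the cubic part of \eqref{eq:b} evaluated on $b^{(i)}$ alone.

We claim that $b^{(i)}_k$ is supported on the degrees $\mu_i$ and $\mu_i+1$, that these two components lie on different coordinate axes $e,e'$, and that each has constant sign and nondecreasing size in $k$. Assume this for $i$. Write the corresponding part of $u_k$ as $xe+ye'$, where $x$ and $y$ are monomials of degrees $\mu_i$ and $\mu_i+1$. With $w=-su_k'/k$, the term \eqref{eq:cubic} equals
\begin{equation}\label{eq:generation}
 \frac1{3k^2}\bigl(\mu_i\,x^2y\,e'-(\mu_i+1)\,xy^2\,e\bigr).
\end{equation}
Its degrees are $\mu_{i+1}$ and $\mu_{i+1}+1$. Its signs alternate with $k$, as does the normalization, so the increments of $b^{(i+1)}$ have constant sign. This proves the claim.

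The term \eqref{eq:generation} vanishes for $k>\mu_i$, because then $x=0$. Consequently, for every $i$, the two components of $b_k^{(i)}$ reach their final sizes $A_i,B_i$ by $k=\lceil\mu_i/3\rceil$. At this value of $k$, the arguments of $\Delta$ are $3+O(1/k)$, so $k\Delta=O(1)$. By \eqref{eq:binom} and \eqref{eq:generation}, this one increment gives the lower bounds in
\[
 L^{-C}\le\frac{A_{i+1}}{A_i^2B_i}\le L^C,\qquad
 L^{-C}\le\frac{B_{i+1}}{A_iB_i^2}\le L^C.
\]
The upper bounds follow from Step 1. Choose $A_0$ so that $A_gB_g=1$. Descending induction gives $|\log(A_iB_i)|\le C\log L$, and ascending induction gives $|\log(A_i/B_i)|\le Ci\log L$. Hence
\[
 Z^{-1}\le A_i,B_i\le Z\quad(0\le i\le g),\qquad Z=\exp(C\log^2L).
\]

\emph{Step 3: the remainder.} Put $\tilde b_k=b_k-\sum_{i\le g}b_k^{(i)}$ and, for $x\le\mu$,
\[
 E(x)=\max_k\sum_{k\le\nu\le x}\|\tilde b_k(\nu)\|.
\]
Then $E(x)=0$ for $x<p$. Suppose that $E(x-1)\le1$, and expand each argument in \eqref{eq:b}, for $\nu\le x$, into $\tilde b$ and the $b^{(i)}$. The norms of all these pieces sum to at most $2(g+1)Z+1\le Z^2$. The cubic terms with all arguments from one $b^{(i)}$ are the increments of $b^{(i+1)}$, so they do not contribute to $\tilde b$. Degrees belonging to different $b^{(i)}$ differ by a factor greater than $2$. Every remaining balanced term therefore contains a factor $\tilde b$, whose degree is below $x/2$. Summing over at most $2L$ values of $k$ gives
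\[
 E(x)\le2L\sum_{j\ge3}(L^Ce^{-cp}Z^2)^j+L^CZ^4E(x/2)\le e^{-cp}+Z^5E(x/2).
\]
Since $p\ge\log^4L$, induction on $x$ yields
\[
 E(x)\le e^{-cp}(2Z^5)^{\log_2x}\le\exp(-cp+C\log^3L)\le\frac1{2Z}.
\]
As $\mu/3\le L\le\mu$, we conclude that $\norm{b_L(\mu)}\ge1/(2Z)$.

\emph{Step 4: rescaling.} At $h=0$ the recursion commutes with dilations of $s$. Replace $s$ by $s/\varsigma$, where $\varsigma=8(R+2)(p+1)^\alpha$. Then \eqref{eq:small} holds, and the coefficient of $s^\mu$ has norm at least $(2Z)^{-1}(\mu^\alpha/\varsigma)^\mu$.
\end{proof}

By \eqref{eq:small}, the curves $t\mapsto\Exp_\cO f(t-t_*)$ with $t_*\in[0,1]$ belong to $\cA$. This remains true if $|a_1|$ or $|a_2|$ is decreased.

\begin{thm}[Growth of the error constant]\label{thm:constant}
Let $1\le r<m$ and $m\ge3$. For every $R>0$ and all large $n$,
\[
 \Bigl(\frac{n^\kappa}{(\log n)^C}\Bigr)^{n+1}\le\cC_n\le(Cn^\kappa)^{n+1}.
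\]
\end{thm}

\begin{proof}
Only the lower bound remains, and it suffices to treat $\Gr(1,3)$. Apply Proposition~\ref{prop:cascade} with $L=n+1$ and $p_0=\log^4L$, and put $h_0=c_0L^{-\kappa}$. For $\sigma\in[0,n]$, the function $F(z)=u_L(-\sigma h_0z,h_0z)$ is holomorphic and bounded by $1$ in the unit disc. For $z\in(0,1)$, its norm is the error of $\GIDER_n$ with spacing $h_0z$ at the target $t=t_*=1/2$. Thus $\norm{F(z)}\le\cC_nh_0^{n+1}$ there.

The coefficient $F_\mu$ is a polynomial in $\sigma$ of degree $\mu$, whose leading coefficient has norm at least $(ch_0(L/p)^\alpha)^\mu$. A monic polynomial of degree $\mu$ reaches modulus $(n/4)^\mu$ on $[0,n]$. Hence, for some $\sigma$,
\[
 \norm{F_\mu}\ge(cp^{-\alpha})^\mu\ge(\log n)^{-Cn}.
\]
Now \eqref{eq:two} gives $\cC_nh_0^{n+1}\ge(\log n)^{-Cn}$.
\end{proof}

\section{Lower Bounds on a Fixed Interval}\label{sec:lower}

For $h=1/n$, most of the tableau lies outside the domain of Proposition~\ref{prop:analytic}, so a large Taylor coefficient does not by itself imply a large error. We first show that the cascade forces a large gap for real data. We then turn this gap into a discontinuity that the later steps cannot cancel.

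Throughout this section $h=1/n$, the target is $s=0$, and the nodes are $(j+\frac13)h$. The \emph{one-sided tableau} consists of the entries that use only nodes $j\ge0$. The entry with $k$ nodes starting at $j$ lies on \emph{diagonal} $j+k$. When it is near $\cO$, its coordinate is written $u_k(j)$.

For the curve of Proposition~\ref{prop:cascade}, the coefficient $U(j)$ of $h^\mu$ in the Taylor series of $u_L((j+\frac13)h,h)$ is a polynomial in $j$ of degree $\mu$. Its $\mu$th difference is $\mu!$ times its leading coefficient. Therefore
\begin{equation}\label{eq:large}
 \norm{U(j)}\ge(cL^\kappa p^{-\alpha})^\mu\quad\text{for some }j\ge0\text{ with }j+L\le3L.
\end{equation}

\subsection{Large Gaps for Real Data}

Read toward lower diagonals, the one-sided recursion is a discrete heat equation. The next lemma is a logarithmic convexity estimate for it, in the spirit of Agmon and Nirenberg \cite{AN}. It uses the classical diagonalization of an urn model by orthogonal polynomials; compare \cite{DKS}.

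\begin{lemma}[Propagation of decay]\label{lem:decay}
Let $N$ be large and $M\ge1$. Suppose that a one-sided tableau on $\Gr(1,3)$ satisfies $\norm{u_k(j)}\le N^{-3}$ for $j+k\le2N$, and $\norm{u_k(j)}\le e^{-k}$ for $j+k\le N/M$. Then
\[
 \norm{u_k(j)}\le N^{-2}\exp(-ck/M^2)\qquad(j+k\le N).
\]
\end{lemma}

\begin{proof}
It suffices to prove the bound with $N^C$ in place of $N^{-2}$, and then to take a weighted geometric mean with $N^{-3}$. Fix an entry $(j_*,k_*)$ on diagonal $b\le N$. We may assume that it is nonzero and that $k_*\ge4M$. Put $b_0=\lfloor b/(2M)\rfloor$.

Consider the P\'olya urn that moves from $(j,k)$ to $(j,k+1)$ with probability $k/(j+k+\frac13)$, and to $(j+1,k)$ otherwise. Started at $(0,1)$, it visits $(j_*,k_*)$ with probability
\[
 \frac{(b-1)!}{(4/3)_{b-1}}\,\frac{(1/3)_{j_*}}{j_*!}\ge\frac1{3N^2},
\]
where $(x)_j$ is the rising factorial. Given this visit, the moves occur in uniformly random order, so the mean of $k$ on diagonal $b_0$ is at least $k_*b_0/b$. With conditional probability at least $1/(2N)$, it is at least half of that. Hence some state $(j_0,k_0)$ on diagonal $b_0$ has $k_0\ge k_*/(8M)$ and leads to $(j_*,k_*)$ with probability at least $1/(6N^4)$.

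Restart the urn at this state. Let $\pi_i$ be its law on diagonal $i$, let $v_i$ be the restriction of the tableau to that diagonal, and put $H_i=\norm{v_i}_{L^2(\pi_i)}$. Write $H_b=e^{-E}$, so that $E\ge1$. Then
\[
 \norm{u_{k_*}(j_*)}\le3N^2e^{-E},\qquad H_{2b_0}\le e^{-k_0},
\]
and we must show that $E\ge ck_*/M^2$.

Let $\Pi_i:L^2(\pi_{i+1})\to L^2(\pi_i)$ be the transition operator. Solving the linear Neville step for $u_k(j)$ gives exactly $v_i=\Pi_iv_{i+1}$. The nonlinear term is at most $CN^{-3}(\norm{u_k(j)}+\norm{u_k(j+1)})$, and the transition probabilities are at least $1/(7N)$. Hence
\begin{equation}\label{eq:heat}
 \norm{v_i-\Pi_iv_{i+1}}_{L^2(\pi_i)}\le CN^{-2}H_{i+1}.
\end{equation}
In particular, $H_i\ge H_b/2$ for $b\le i\le2b$.

The operator $\Pi_i$ multiplies $(k)_\nu$ by $1+\nu/(i+\frac13)$. Its adjoint deletes a random one of the $i+1-b_0$ moves made, so it multiplies $\binom{k-k_0}\nu$ by $1-\nu/(i+1-b_0)$. Neither raises degrees. Thus $\Pi_i$ is diagonal in the bases of orthonormal polynomials in $k$, with entries
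\[
 (1-\gamma_\nu/Z_i)^{1/2},\qquad\gamma_\nu=\nu(\nu+b_0-\tfrac23),\qquad Z_i=(i+\tfrac13)(i+1-b_0).
\]
For $i\ge2b_0$ we have $i^2/2\le Z_i\le2i^2$.

Since $H_{2b}\le1$, some $i_*\in[b,2b)$ has $H_{i_*}\ge e^{-E/b}H_{i_*+1}$. By \eqref{eq:heat} and Markov's inequality, at least half of $H_{i_*+1}^2$ is carried by the degrees with $\gamma_\nu\le\Gamma:=CbE$. If $\Gamma>b_0^2$, then $E\ge cb/M^2$ and we are done. Otherwise let $x_i$ and $y_i$ be the norms of the parts of $v_i$ with $\gamma_\nu\le\Gamma$ and $\gamma_\nu>\Gamma$. For $i\ge2b_0$, put $\sigma_i=(1-\Gamma/Z_i)^{1/2}\ge1/2$. Then
\[
 x_i\ge\sigma_ix_{i+1}-CN^{-2}H_{i+1},\qquad y_i\le\sigma_iy_{i+1}+CN^{-2}H_{i+1}.
\]
There are at most $2N$ steps from $i_*+1$ down to $2b_0$, so $y_i\le2x_i$ throughout. Therefore
\[
 e^{-k_0}\ge x_{2b_0}\ge cH_b\prod_{i=2b_0}^{i_*}\sigma_i\ge c\,e^{-E-C\Gamma/b_0}\ge e^{-CME}.
\]
Since $k_0\ge k_*/(8M)$, this gives $E\ge ck_*/M^2$.
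\end{proof}

Call a real polynomial $f:\bR\to\bR^2$ \emph{small} if $f(0)=0$ and $\norm{f(s)}\le n^{-5}$ for complex $|s|\le R+2$. Its tableau is that of the curve $\Exp_\cO f$ on $\Gr(1,3)$.

\begin{prop}[A polynomial gap at the sharp scale]\label{prop:gapA}
Let $n$ be large, $L=\lceil n^{1/\kappa}\log n\rceil$ and $N=3L$. Some small polynomial has a gap of at least $N^{-5}/8$ within the first $2N$ diagonals of its one-sided tableau.
\end{prop}

\begin{proof}
Take $f$ from Proposition~\ref{prop:cascade} with $p_0=\log^4L$. The polynomials $zf(\tau s)$ with $z\in[-1,1]$ and $\tau\in[0,1]$ are small. Suppose that none has such a gap. Each entry is reached from a datum in at most $2N$ steps with $|\lambda|\le2N$, so by \eqref{eq:speed} all entries lie within $N^{-3}$ of $\cO$. By \eqref{eq:local}, Lemma~\ref{lem:decay} applies with $M=C\log n$.

Fix $\tau$ and consider only the first $N$ diagonals. We claim that row $k$ is holomorphic in $z$ and bounded by $N^{-2}$ on the ellipse $\{\cos\zeta:|\operatorname{Im}\zeta|\le\rho_k\}$, where
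\[
 \rho_1=1,\qquad\rho_{k+1}=\rho_k\big/\bigl(1+CM^2k^{-1}\log N\bigr).
\]
Indeed, if this holds for row $k$, then Lemma~\ref{lem:step} shows that row $k+1$ is holomorphic and bounded by $1$ on the same ellipse. On $[-1,1]$ it is bounded by $N^{-2}e^{-ck/M^2}$. The three-lines theorem in $\zeta$ gives the claim for row $k+1$.

All these ellipses contain a disc of radius $\exp(-CM^2\log^2N)\ge e^{-Cp}$. Hence the coefficient of $z^\nu$ in any entry is at most $e^{Cp\nu}$, for every $\tau\in[0,1]$. This coefficient is a polynomial in $\tau$ whose monomials have degrees between $\nu p$ and $\nu(p+1)$. Only $\nu\le\mu/p$ can contribute to $\tau^\mu$. By Bernstein's inequality these contributions total at most $C^\mu$, so $n^{-\mu}\norm{U(j)}\le C^\mu$. But \eqref{eq:large} gives $n^{-\mu}\norm{U(j)}\ge(c(\log n)^{\kappa-4\alpha})^\mu$, and $\kappa>4\alpha$. This is a contradiction.
\end{proof}

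On a longer stencil the gap reaches the cut locus of $\Gr(1,3)$ itself. The idea is to tune two amplitudes so that the growing part of the tableau lies along one geodesic, where the recursion is linear at every size.

\begin{prop}[A maximal gap]\label{prop:gapB}
Let $n$ be large, $L=\lceil n^{0.98}\rceil$ and $N=3L$. Some small polynomial has a gap equal to $\pi/2$ within the first $N$ diagonals of its one-sided tableau.
\end{prop}

\begin{proof}
Put $B=L^{1/12}$ and apply Proposition~\ref{prop:cascade} with $p_0=B^{11}$. Consider the first $N$ diagonals for the data $(z_1a_1s^p,z_2a_2s^{p+1})$. The entries are power series in $z=(z_1,z_2)$. By reflection symmetry, the coefficient of $z^\nu$ is parallel to $e_1$ if $\nu=(\text{odd},\text{even})$, is parallel to $e_2$ if $\nu=(\text{even},\text{odd})$, and vanishes otherwise. Since $0.98(1+\alpha/12)>1$, we have $L^\kappa p^{-\alpha}/n\to\infty$. By \eqref{eq:large}, some coefficient in row $L$ with $|\nu|\le\mu/p$ therefore exceeds $e^{3\mu}$.

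\emph{Step 1: a block of rapid growth.} For $\tau\in[0,p]$, let
\[
 \Omega(x)=\{|z_1|\le e^{-x},\ |z_2|\le e^{-x-\tau}\}.
\]
Let $x_k(\tau)$ be the least $x\ge0$ for which the first $k$ rows, computed by Lemma~\ref{lem:step}, are bounded by $N^{-2}$ on $\Omega(x)$. Then $x_1=0$, and $x_L>p$ by Cauchy's estimate. Row $k+1$ is bounded by $1$ on $\Omega(x_k)$, so the Schwarz lemma gives $0\le x_{k+1}-x_k\le2\log N$.

Split the rows into at most $2L/T$ blocks of at most $T=\lceil B^3\rceil$ steps. For some block $[k,k']$, the mean of $x_{k'}-x_k$ over $\tau$ is at least $B^2/2$. This increment never exceeds $2T\log N$. Hence it is at least $B^2/4$ on a set of $\tau$ of measure at least $cB^{10}/\log N$. For such $\tau$, put $x=x_{k'}-B^2/8$.

\emph{Step 2: reduction to one axis.} Let $m_\nu$ be the supremum on $\Omega(x)$ of the term in $z^\nu$, maximized over the entries of row $k$. Then $m_\nu\le e^{-|\nu|B^2/8}$. The terms with $|\nu|>J:=\lceil B\log^2N\rceil$ therefore total at most $N^{-10T}$. Call $\nu$ significant if $|\nu|\le J$ and $m_\nu\ge N^{-10T}$.

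Suppose that $\nu$ and $\nu'$ are significant and belong to different axes. By parity, $\nu_2/|\nu|\ne\nu_2'/|\nu'|$. The quantity $|\nu|^{-1}\log m_\nu-|\nu'|^{-1}\log m_{\nu'}$ is independent of $x$, is affine in $\tau$ with slope at least $J^{-2}$ in modulus, and is at most $10T\log N$ in modulus. Over all pairs, this happens on a set of $\tau$ of measure at most $CJ^6T\log N=o(B^{10}/\log N)$. Fix $\tau$ as in Step 1 outside this set. On $\Omega(x)$, row $k$ is then within $N^{-9T}$ of a row $X_k$ of real polynomials of degree at most $J$, without constant terms and with values on one axis.

\emph{Step 3: growth along the axis.} Continue $X_k$ to rows $X_l$, $k\le l\le k'$, by the linear recursion. On the ball of radius $2N^{-2}$ the geodesic step is $CN$-Lipschitz, and on the axis it is linear. Thus the true rows are within $N^{-7T}$ of $X_l$ on $\Omega(x_{k'})$. By minimality of $x_{k'}>x_k$, one of these rows reaches $N^{-2}$ there. By the Schwarz lemma and Bernstein's inequality in each variable, some entry of some $X_l$ exceeds $C^{-J}e^{B^2/8}N^{-2}>N^3$ at a real point $z\in\Omega(x)$. Since $\norm{X_k}\le1$, some gap of the linear recursion exceeds $2$ there. Scale $z$ toward $0$ until the largest such gap equals $2$.

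Suppose that no true gap equals $\pi/2$ on the segment $[0,z]$. By continuity, the tableau then lifts to a geodesic tableau on the unit sphere with all gaps below $\pi/2$. The $X_l$, read as arc length on a great circle, also obey the spherical recursion, because their gaps are below $\pi$. The spherical step is $CN$-Lipschitz for gaps up to $3$, so the two tableaux stay within $N^{-7T}$ of each other. This contradicts the gap equal to $2$.
\end{proof}

\subsection{From a Gap to the Final Error}

We embed $\Gr(1,3)$ in a Lagrangian Grassmannian. Its determinant, the map that defines the Maslov class \cite{Arn}, obeys the linear recursion up to integer jumps. An arithmetic argument shows that these jumps cannot cancel. The last step treats the error as a bounded power series with one known coefficient, as in \cite{BEK}.

\begin{prop}[Persistence of a jump]\label{prop:jump}
Let $n$ be large and $N\le n^{0.985}$. Let $\ell\ge1$ be an integer with $q=2\ell+1\le n^4$. Suppose that a small polynomial $f$ has a gap of at least $\pi/(2\ell)$ within the first $N$ diagonals of its one-sided tableau. Then $\cE_n\ge\exp(-CN\log n)$ whenever $r,m-r\ge q$.
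\end{prop}

\begin{proof}
Replace $f$ by $zf$, with the least $z\in(0,1]$ for which such a gap occurs, and choose such a step with the fewest nodes. By continuity its gap equals $\pi/(2\ell)$, and all steps on which it depends have smaller gaps. In the notation \eqref{eq:ab}, this \emph{critical step} produces an entry $I(a_0,b_0)$ with $a_0\le0$ and $b_0\le N$.

\emph{Step 1: the embedding.} A symmetric unitary $q\times q$ matrix $W$ defines the reflection $\zeta\mapsto W\bar\zeta$ of $\mathbb C^q=\bR^{2q}$, and hence a point of $\Gr(q,2q)$. By \eqref{eq:reflection}, $\GLERP$ becomes $W_\lambda=(W_1W_0^{-1})^\lambda W_0$, and the cut locus corresponds to an eigenvalue $-1$ of $W_1W_0^{-1}$. Let $\Phi$ be the sum of the principal arguments of the eigenvalues of $W_1W_0^{-1}$. Then
\begin{equation}\label{eq:det}
 \det W_\lambda=e^{i\lambda\Phi}\det W_0,\qquad|\Phi|\le2q\,d(W_0,W_1).
\end{equation}
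Let $\varrho:SO(3)\to SO(q)$ be the irreducible representation of dimension $q$. Send a line in $\bR^3$, whose reflection $S$ lies in $SO(3)$, to $W=\varrho(S)$. For two lines at distance $D$, the eigenvalues of $W_1W_0^{-1}$ are $e^{2ijD}$, $|j|\le\ell$. The embedding therefore commutes with all steps of gap below $\pi/(2\ell)$. At the critical step, $-1$ is an eigenvalue of multiplicity exactly two.

The embedded curve is $W(s)=\exp(2\,d\varrho(f(s)))W(0)$, and $\norm{d\varrho(f(s))}\le2\ell n^{-5}$ for $|s|\le R+2$. Its translates by $t_*\in[0,1]$ thus belong to $\cA$, with room to spare in the bound. Let $K\asymp n^{1/\kappa}$ be as in Lemma~\ref{lem:interior}. Proposition~\ref{prop:analytic} shows that $b_0>K+2$.

\emph{Step 2: two nearby curves.} Multiply the datum at node $j$ by a phase $e^{i\phi_j}$. Away from the cut locus, a small change of the $\phi_j$ changes the phase of each entry by the value at $0$ of the Lagrange interpolant of that change. In each step, the arguments of the eigenvalues of $W_1W_0^{-1}$ are therefore shifted by a nonzero linear form. By induction on the rows, an open dense set of phases avoids the cut locus in the whole tableau on the nodes $|j|\le n+1$.

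Define two data sets by the phases $\pm\varepsilon$ at node $b_0-1$, together with common phases of size at most $\varepsilon^2$ chosen so that both avoid the cut locus. Interpolate the phases by real polynomials $\phi^\pm$ with $\phi^\pm(0)=0$. For fixed $n$ and small $\varepsilon$, the translates of the curves $e^{i\phi^\pm(s)}W(s)$ belong to $\cA$. Define $\delta(a,b)\in(-\frac12,\frac12]$ by
\[
 \det I^+(a,b)\big/\det I^-(a,b)=e^{2\pi i\delta(a,b)}.
\]
For $b<b_0$ the two tableaux agree, so $\delta(a,b)=0$.

\emph{Step 3: the jump survives along its diagonal.} At the critical step, the double eigenvalue moves to opposite sides of $-1$, so $\Phi^+-\Phi^-=\pm4\pi+O(\varepsilon)$. Each step on diagonal $b_0$ has the same first argument in both tableaux, and its parameter is
\[
 \lambda_a=\frac{3a-1}{3(a+b_0-1)}.
\]
By \eqref{eq:det}, $\delta(a,b_0)\equiv\xi_a+O(\varepsilon)\pmod1$, with constants depending on $n$, where
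\[
 \xi_{a_0}=\pm2\lambda_{a_0},\qquad\xi_a=\lambda_a(\xi_{a-1}+\nu_a),\qquad\nu_a\in\mathbb Z.
\]
Every $\lambda_a$ has negative $3$-adic valuation. So does every $\xi_a$, whatever the integers $\nu_a$ are. Thus $\xi_{b_0}$ is not an integer, and its denominator is at most $(6b_0)^{2b_0}$. For small $\varepsilon$,
\begin{equation}\label{eq:jump}
 |\delta(b_0,b_0)|\ge\exp(-CN\log n).
\end{equation}

\emph{Step 4: the jump reaches the final row.} For $a,b\ge0$ with $a+b\ge1$, put
\[
 w(a,b)=\frac{(a+b-1)!}{(2/3)_a(1/3)_b},\qquad J(a,b)=w(a,b)\,\delta(a,b),
\]
and let $J=0$ for all other indices. With $k=a+b$, we have $k^{-1}\binom ka\le w(a,b)\le Ck\binom ka$.

Suppose that $b\ge b_0$, $a\ge k/100$ and $k\le n+1$. By Lemma~\ref{lem:interior}, the three entries in \eqref{eq:ab} lie within $Cn\exp(-cK^2/n)=o(1/q)$ of $W(0)$, in both tableaux. By \eqref{eq:det}, $\delta$ then satisfies the linear Neville relation, which says that
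\[
 \partial J(a,b):=J(a,b)-J(a-1,b)-J(a,b-1)
\]
vanishes. It also vanishes for $b<b_0$. Now consider the polynomial
\[
 F(\theta)=\sum_{a+b=n+1}J(a,b)\theta^b(1-\theta)^a
 =\sum_{a+b\le n+1}\partial J(a,b)\,\theta^b(1-\theta)^a,
\]
where the second form follows by telescoping. Only terms with $a<k/100$ remain in it. For these, $|\partial J|\le Cke^{0.06k}$, while $|\theta^b(1-\theta)^a|\le e^{-0.2k}$ for $|\theta|\le0.8$. Hence $|F|\le C$ on that disc.

The coefficient of $\theta^{b_0}$ in $F$ is $J(n+1-b_0,b_0)$. This equals $J(b_0,b_0)$, because $\partial J(a,b_0)=0$ for $a>b_0$. By \eqref{eq:jump} and \eqref{eq:two},
\[
 \sup_{[0.4,0.6]}|F|\ge\exp(-CN\log n).
\]
On the other hand, if $a+b=n+1$ and $b/(n+1)\in[1/3,2/3]$, then $I^\pm(a,b)$ is the value of $\GIDER_n$ for a translated curve at the target $(a-\frac13)/n\in[1/4,3/4]$. In both cases the exact value is $W(0)$, so $|\delta(a,b)|\le q\cE_n$. The other values of $b$ form a binomial tail. Therefore
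\[
 \sup_{[0.4,0.6]}|F|\le Cn\,(q\cE_n+e^{-cn}).
\]
Since $N\log n=o(n)$, the last two bounds prove the proposition.
\end{proof}

\begin{thm}[Rate of convergence on a fixed interval]\label{thm:lower}
For every $R>0$ and all large $n$, the following hold.
\begin{enumerate}
\item[\textup{(a)}] If $r,m-r\ge n^4$, then
\[
 \exp\bigl(-Cn^{1/\kappa}\log^2n\bigr)\le\cE_n\le\exp\bigl(-cn^{1/\kappa}\bigr).
\]
\item[\textup{(b)}] If $r,m-r\ge3$, then $\cE_n\ge\exp(-n^{0.99})$. In particular, $\cE_n^{1/n}\to1$ on every fixed Grassmannian of this kind.
\end{enumerate}
\end{thm}

\begin{proof}
The upper bound is in Theorem~\ref{thm:upper}. For the lower bound in (a), take $N$ from Proposition~\ref{prop:gapA} and put $\ell=13N^5$. Then $\pi/(2\ell)\le N^{-5}/8$, and $2\ell+1\le n^4$ because $5/\kappa<4$. Apply Proposition~\ref{prop:jump} with $2N$ diagonals. For (b), combine Proposition~\ref{prop:gapB} with Proposition~\ref{prop:jump} for $\ell=1$.
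\end{proof}

\section{Comparison with Other Approaches}\label{sec:comparison}

The two comparison methods in \cite{L1} perform one linear interpolation, so no cascade can form. For projection-matrix interpolation, Hermite's remainder formula bounds the error of the interpolated projector by $C(nh/R)^{n+1}$ on $\cA$. The exact projector has spectral gap $1$, so the leading eigenspace obeys a bound of the same form. For tangent-space interpolation based at a data point, the same formula applied to the logarithm gives $(Cnh)^{n+1}$.

Both methods thus have error constants at most $(Cn)^{n+1}$. By Theorem~\ref{thm:constant}, the constant of $\GIDER_n$ exceeds this bound by the superexponential factor $n^{(\alpha+o(1))n}$ when $m\ge3$. If $R>1$, projection-matrix interpolation at the nodes $j/n$ converges geometrically, uniformly on $\cA$. By Theorem~\ref{thm:lower}, $\GIDER_n$ does not when $r,m-r\ge3$. The close agreement observed in \cite{L1} for $n\le4$ therefore does not persist in the worst case at high degree. Our lower bounds are asymptotic and do not say at which degree the difference becomes visible in practice.

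\section{Conclusion}\label{sec:conclusion}

At equally spaced nodes, replacing lines by geodesics preserves the order of Neville interpolation but changes its dependence on the degree. For analytic curves on any Grassmannian with $m\ge3$, the worst-case error constant is $n^{(\kappa+o(1))n}$ with $\kappa=\log4/\log3$. On the middle half of a fixed interval, the best rate valid in all dimensions is $\exp(-n^{1/\kappa+o(1)})$, and geometric convergence in the worst case already fails on $\Gr(3,6)$.

Two questions remain open. On a fixed Grassmannian with $r,m-r\ge3$, our bounds place the exponent of the fixed-interval rate between $1/\kappa=0.7924\ldots$ and $0.99$; we expect the first value. For $\min(r,m-r)\le2$, Theorems~\ref{thm:upper} and~\ref{thm:constant} apply as stated, but we have not excluded geometric convergence on a fixed interval.

\end{document}
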